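\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title{Uniform Pricing and Price Zones\\ in Consumer Search with Chain Stores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retail chains tend to post one price in all their stores. We show that sequential consumer search can make a commitment to this practice strictly profitable, even when all stores face identical consumers. The setting is the Stahl model with chains that divide their stores into price zones. Market shares are bounded below, a fraction $\mu\le 1/2$ of consumers see all prices, and the others visit at most one store per chain. For any number of chains and any zoning an equilibrium exists. In every equilibrium the average price is given, up to a constant factor, by an explicit formula in which only two zones appear. No common reserve price is assumed.

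Suppose next that the search cost is small relative to the valuation, and that the chains commit publicly, in turn, to uniform or to store-by-store pricing. If the number of stores $N$ is large and $\mu\sqrt N$ is small, then in every subgame perfect equilibrium all chains but one commit to a uniform price. Prices can then be of order $N$ times higher than if all chains, or none, priced uniformly. If $\mu\sqrt N$ is large, at least two chains price store by store. For two chains that may choose any zoning, we find the exact asymptotic threshold.
\end{abstract}

\section{Introduction}

Most large US retail chains charge nearly the same price in all their stores \cite{DG}, and chains that vary their prices often use broad zones \cite{AW}. This is puzzling, because a chain that can price each store separately can always choose equal prices. The explanations emphasized in \cite{DG} are managerial inertia and brand image.

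Kuniavsky \cite{Kun} brought chains into the sequential search model of Stahl \cite{Stahl}. He distinguishes \emph{chain goods}, which have one price throughout a chain, from \emph{store goods}, which are priced store by store. For chain goods he describes the equilibria with a common reserve price, and finds that only the smallest chains offer discounts. Which goods are chain goods is taken as given. We ask what happens when the sellers make that choice themselves.

This requires comparing profits across pricing games that are asymmetric and may have many equilibria. Each seller may randomize over a whole vector of prices, and a consumer's reserve price depends on which sellers she has not yet visited. Our results are as follows. They assume that market shares are bounded below, that the fraction $\mu$ of fully informed consumers is at most $1/2$, and that a searcher visits at most one store of each chain.

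\begin{enumerate}
\item For every division of the stores into price zones an equilibrium exists. In every equilibrium, each seller's profit and the average price are within a constant factor of
\[
\min\Big\{M,\;c\,\frac{(\mu+b_2)^2}{\mu\, b_2\,(\mu+b_1)}\Big\}.
\]
Here $M$ is the valuation, $c$ is the search cost, and $b_1\le b_2$ are the market shares of the two smallest zones with different owners (Theorem \ref{law}). Under further conditions we find the exact asymptotic price (Theorem \ref{exact}).
\item Let $c/M$ be small, and let the sellers commit in turn to uniform or store-by-store pricing. If the total number of stores $N$ is large and $\mu\sqrt N$ is small, all sellers but one choose a uniform price in every subgame perfect equilibrium. If $\mu\sqrt N$ is large, this never happens (Theorem \ref{commit}).
\item With two sellers who may choose any zoning, the transition is asymptotically sharp. It occurs at $\mu^2N=2S^2/s$, where $s\le S$ are the market shares. Below the threshold the larger seller chooses a single zone (Theorem \ref{duo}).
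\end{enumerate}

The effect on prices can be large. Take $\mu=1/N$ and $M$ large. The average price is of order $cN$ if all chains price uniformly, and also if none does. If exactly one chain prices store by store, it is of order $cN^2$, and this is the arrangement the sellers choose. Search is essential: if uninformed consumers never search, a seller cannot gain from coarser zones, given the zones of her rivals (Proposition \ref{varian}).

The competition for informed consumers builds on the models of sales of Varian \cite{Varian}, Narasimhan \cite{Nar} and Baye, Kovenock and de Vries \cite{BKV}. We reuse their arguments on atoms and gaps. Sequential search with unequal sellers, each setting one price, is studied in \cite{AY,Kun,Sat}, and the reserve price assumption is examined in \cite{Kun2}. Ireland \cite{Ireland} lets firms post several prices to consumers who search non-sequentially.

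That a commitment can soften competition is an old idea \cite{FT}. Corts \cite{Corts} and Dobson and Waterson \cite{DW} apply it to uniform pricing, relying on differences between consumer groups or local markets. Here all stores are alike. Sellers also choose asymmetric roles to relax competition in \cite{Chio,Wilson}, and they gain by making search harder in \cite{EW,Wilson}. In our model the cost of search is fixed, and zoning changes its benefit. To our knowledge the price formula and the results on the choice of zones are new.

Section 2 presents the pricing game and the price formula. Section 3 adds the choice of zones, and Section 4 treats two sellers. Section 5 gives an example, and Section 6 discusses the results. The longer proofs are in the appendix.

\section{Model}

There are $K\ge2$ sellers of an identical good, produced at zero cost. Seller $i$ owns $n_i$ of the $N$ stores and has market share $s_i=n_i/N$. Fix $\sigma>0$ with $s_i\ge\sigma$ for all $i$, so that $K\le1/\sigma$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends \textbf{only on $\sigma$}, and $x\asymp y$ if $x\lesssim y\lesssim x$.

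Each seller's stores are partitioned into \textbf{zones}, and the stores of a zone post the same price. A seller with one zone is \textbf{uniform}. A seller whose zones are single stores is \textbf{flexible}. The list of all zone sizes is the \textbf{zoning}. In \cite{Kun} all sellers are uniform.

There is a unit mass of consumers. Each buys one unit and values it at $M$, and prices lie in $[0,M]$. A fraction $\mu\in(0,1/2]$ are \textbf{shoppers}, who buy at the lowest price in the market. The others are \textbf{searchers}.

A searcher has one nearby store of each seller, drawn uniformly and independently, and can visit only these stores. Her first visit is free and is to seller $i$ with probability $s_i$. Each further visit costs $c>0$. When she stops, she buys at the lowest price she has seen. All consumers break ties between sellers uniformly.

We allow two search orders. Under \textbf{random order}, as in \cite{Kun}, the next seller is drawn from the unvisited ones with probabilities proportional to $n_j$. Under \textbf{chosen order} the searcher picks the next seller. The two coincide when $K=2$.

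\subsection{Reserve Prices and Knowledge}

The zoning is public. A searcher knows the sellers' strategies and recognizes which seller she is visiting, but she does not know in which zone her nearby store lies. Unlike in \cite{Kun}, sellers are not anonymous, and searchers take all future visits into account.

Let $p_j$ be the price at a uniformly drawn store of seller $j$, and let $G_j$ be its distribution function. These prices are independent across sellers. Put
\[
g_j(y)=E(y-p_j)^+=\int_0^yG_j(p)\,dp .
\]
Let $z_j$ be the unique solution of $g_j(z_j)=c$, and let $z=\min_j z_j\ge c$.

\begin{lemma}\label{search}
For each nonempty set $U$ of unvisited sellers there is a reserve price $t_U\le M+c$ such that it is optimal to stop exactly when the best price seen is at most $t_U$. It is continuous in the distributions $G_j$ in the weak topology, and
\begin{equation}\label{res}
t_U\ge z,\qquad g_j(t_U)\le c/\sigma\quad\text{for all }j\in U .
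\end{equation}
\end{lemma}

\begin{proof}
Under chosen order, Weitzman's theorem \cite{Weitzman} states that it is optimal to use $t_U=\min_{j\in U}z_j$ and, when continuing, to visit a seller who attains this minimum. The claims follow.

Under random order, let $q_j\ge\sigma$ be the probability that $j\in U$ is visited next. With best price $y$, the option to search is worth $W_U(y)=\max\{0,R_U(y)\}$, where $W_\emptyset=0$ and
\[
R_U(y)=\sum_{j\in U}q_j\big[g_j(y)-c+E\,W_{U\setminus\{j\}}(\min\{y,p_j\})\big].
\]
By induction on $|U|$, the function $R_U$ is jointly continuous in $y$ and the distributions. It is negative below $\min_{j\in U}z_j$, and strictly increasing and unbounded from there on. So it has a unique zero $t_U\ge z$, which is continuous in the distributions. At this zero $\sum_jq_jg_j(t_U)\le c$, which gives the remaining claims.
\end{proof}

\subsection{Game Structure}

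The sellers simultaneously choose probability distributions over their vectors of zone prices. Any correlation within a chain is allowed. Prices are then drawn, and consumers search and buy.

In an \textbf{equilibrium}, the searchers follow the rule of Lemma \ref{search} for the actual distributions $G_j$, and each seller maximizes expected profit given this rule and the rivals' strategies. Two conventions settle indifference. A searcher who is indifferent stops. Under chosen order, she selects among sellers with equal $z_j$ by a lottery that depends only on $U$. We do not require that reserve prices coincide or that searchers buy at the first store.

Let $\pi_i$ be the profit of seller $i$, so that $\sum_i\pi_i$ is the average price paid. Let $T$ be the highest point in the supports of the $G_j$, and put $\rho=\min\{z,M\}$.

\subsection{Results}

Let $b_i$ be the number of stores in the smallest zone of seller $i$, divided by $N$. Given a zoning, we number the sellers so that $b_1\le b_2\le\dots\le b_K$. Define
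\begin{equation}\label{Lambda}
\Lambda=\frac{(\mu+b_2)^2}{\mu\,b_2\,(\mu+b_1)} .
\end{equation}
Note that $\Lambda\ge1/\mu$ for every zoning.

\begin{theorem}\label{law}
For every zoning and either search order an equilibrium exists. In every equilibrium, and for every seller $i$,
\[
\pi_i\asymp\rho\asymp T\asymp\min\{M,c\Lambda\}.
\]
\end{theorem}

In particular, the best and the worst equilibrium differ in price and profit by a bounded factor. The proof is in Appendices A and B.

\subsection{The Exact Price Level}

Let $\beta_i=b_i/s_i$ be the fraction of seller $i$'s stores in her smallest zone. Let $a_i=(1-\mu)b_i$ be the mass of searchers who start there. Put
\[
\delta=\frac{\mu}{\mu+a_2},\qquad
\omega=\frac{b_2(\mu+b_1)}{\mu+b_2},\qquad
\Psi(x)=x+(1-x)\ln(1-x).
\]
Then $\Lambda\asymp1/(\delta\omega)$. In the proofs, $\delta$ measures how deep discounts are, and $\omega$ measures how often a searcher meets one.

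\begin{theorem}\label{exact}
Consider a sequence of markets with fixed $K$ and $\sigma$, in which $\omega\to0$ and $M/(c\Lambda)\to\infty$. If $K\ge3$, assume chosen order and $\liminf b_3/b_2>1$. Then along every sequence of equilibria
\begin{equation}\label{Pstar}
T\sim z\sim\frac{c\,\mu}{\Psi(\delta)\,\max\{\beta_1(\mu+a_2),\ \beta_2(\mu+a_1)\}} .
\end{equation}
\end{theorem}

Here $\sim$ means that the ratio tends to one. The proof is in Appendix C.

\section{Extended Model}

We now let the sellers choose their zones. They move one after another in a fixed, arbitrary order, and each publicly commits to her zone sizes. The pricing game follows. In a subgame perfect equilibrium (SPE), any equilibrium of the pricing game may follow each zoning, and the commitments may be randomized.

In this section we assume that $n_i\ge2$ for all $i$, and that $M\ge c\Lambda$ for every zoning. From \eqref{Lambda},
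\begin{equation}\label{cases}
\Lambda\le\frac4{b_2}\le 4N\quad\text{if }b_2\le\mu,\qquad
\Lambda\le\frac{4b_2}{\mu(\mu+b_1)}\quad\text{if }b_2>\mu .
\end{equation}
So $M\ge4c\max\{N,\mu^{-2}\}$ is sufficient.

\subsection{Difference between the Pricing Regimes}

Suppose that each seller is either uniform or flexible. Theorem \ref{law} gives three regimes.

\begin{center}
\begin{tabular}{lccc}
Flexible sellers & none & exactly one & two or more\\ \hline
\rule{0pt}{4.2ex}Order of price and profits & $\dfrac c\mu$ & $\dfrac c\mu\cdot\dfrac{N}{1+\mu N}$ & $\dfrac c\mu\,(1+\mu N)$
\end{tabular}
\end{center}

The first entry is the smallest. The ratio of the second to the third is
\[
\Gamma=\frac{N}{(1+\mu N)^2}=\Big(\frac1{\sqrt N}+\mu\sqrt N\Big)^{-2}.
\]
It is large exactly when $N$ is large and $\mu\sqrt N$ is small.

\subsection{Results}

\begin{theorem}\label{commit}
Let $n_i\ge2$ for all $i$, and let $M\ge c\Lambda$ for every zoning. There is a constant $C$, depending only on $\sigma$, such that the following hold with probability one in every SPE, under either search order.
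\begin{enumerate}
\item Suppose that each seller chooses between being uniform and being flexible.
\begin{enumerate}
\item If $\Gamma\ge C$, exactly $K-1$ sellers are uniform. Every seller earns more than $\Gamma/C$ times what she earns in any equilibrium with no flexible seller or with several.
\item If $\Gamma\le1/C$, at least two sellers are flexible.
\end{enumerate}
\item Suppose that each seller may choose any zones. Then the average price is at least $1/C$ times its supremum over all zonings and all their equilibria. If $\Gamma\ge C$, at least $K-1$ sellers have at most $C$ zones each.
\end{enumerate}
\end{theorem}

By Theorem \ref{law} the sellers have a common interest, up to a constant factor. The next lemma shows that moving in turn lets them pursue it.

\begin{lemma}\label{backward}
Fix an SPE. Suppose that a positive function $X$ of the zoning and a number $\theta\ge1$ satisfy $X/\theta\le\pi_i/s_i\le\theta X$ for all sellers and all available zonings. Then every zoning reached with positive probability has $X\ge\theta^{-2^{K+1}}\max X$.
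\end{lemma}

\begin{proof}
Take a history with $k$ sellers still to move, and let $m$ be the largest value of $X$ still attainable. We claim that every outcome that follows has $X\ge m/\kappa_k$, where $\kappa_0=1$ and $\kappa_k=\theta^2\kappa_{k-1}^2$. This is clear for $k=0$.

The next seller $i$ can keep $m$ attainable, and by induction she then earns at least $s_im/(\theta\kappa_{k-1})$. An action that leaves $m'$ as the largest attainable value gives her at most $s_i\theta m'$. So every action she takes has $m'\ge m/(\theta^2\kappa_{k-1})$, and the outcome has $X\ge m'/\kappa_{k-1}\ge m/\kappa_k$. Finally, $\kappa_K=\theta^{2^{K+1}-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{commit}]
By Theorem \ref{law}, the lemma applies with $X=c\Lambda$ and with $\theta$ depending only on $\sigma$. So the chosen zoning maximizes $\Lambda$ over the available zonings, up to a constant factor. This proves the first claim of part 2. Together with the table, it also proves part 1.

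For the last claim, comparison with a single flexible seller gives
\[
\Lambda\gtrsim\frac{1}{\mu(\mu+1/N)}\ge\Gamma N .
\]
For large $\Gamma$ this excludes the first case of \eqref{cases}. The second case and $b_1\ge1/N$ then give $b_2\gtrsim1$. Every seller other than seller 1 has at most $1/b_2$ zones.
\end{proof}

The profit comparison in part 1(a) also applies to simultaneous commitments. It shows that every profile with exactly one flexible seller is then a strict equilibrium. We do not exclude other equilibria in that case.

\section{Two Sellers}

With two sellers we can locate the transition exactly. Moreover, the coarse seller chooses exactly one zone, although every zoning is available at no cost.

\begin{theorem}\label{duo}
Let two sellers with fixed market shares $s\le S$ choose any zones, in either order. Let $N\to\infty$, with $\mu^2N\to\lambda\in(0,\infty)$ and $M/(cN)\to\infty$. The following hold along every sequence of SPE outcomes.
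\begin{enumerate}
\item If $\lambda<2S^2/s$, then for large $N$ exactly one seller is uniform. If $S>s$, she is the larger seller. The average price is asymptotic to $2cS^2/\mu^2$.
\item If $\lambda>2S^2/s$, then for large $N$ neither seller is uniform. The average price is asymptotic to $csN$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{cases}, $\Lambda=O(N)$ for all zonings. Theorem \ref{law} therefore gives $\rho=z\asymp c\Lambda\ge c/\mu$ for large $N$. By Lemma \ref{band}, $\pi_i=s_iz(1+O(\mu))$, uniformly over zonings and equilibria. So Lemma \ref{backward} applies with $X=z$ and $\theta\to1$. The chosen zoning maximizes $z$ up to a factor $1+o(1)$, and the average price is asymptotic to $z$.

Two flexible sellers have $\Lambda\ge N$, so only zonings with $\Lambda$ of order $N$ matter. By \eqref{cases}, after passing to a subsequence, such zonings are of one of two types. In both types $\omega\le\min\{b_2,\mu+b_1\}\to0$, so Theorem \ref{exact} applies.

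\emph{Type A: $b_2=O(1/N)$.} Neither seller is uniform. Here $a_2/\mu\to0$ and $\Psi(\delta)\to1$, so
\[
z\sim \frac{c}{\max\{\beta_1,\beta_2\}}\le csN .
\]
Equality holds when both sellers are flexible.

\emph{Type B: $b_2$ is bounded away from zero and $b_1=O(\mu)$.} Seller 1 is not uniform. Here $\delta\sim\mu/b_2$ and $\Psi(\delta)\sim\delta^2/2$, so
\[
z\sim\frac{2c\,b_2}{\mu\max\{b_1/s_1,\ (\mu+b_1)/s_2\}}\le\frac{2c\,b_2s_2}{\mu^2}\le\frac{2cS^2}{\mu^2}.
\]
The last value is attained asymptotically when the larger seller is uniform and the smaller is flexible. If seller 2 has more than one zone, then $b_2s_2\le S^2/2$. If she is the smaller seller, then $b_2s_2\le s^2$.

The ratio of $2cS^2/\mu^2$ to $csN$ tends to $2S^2/(s\lambda)$, and both claims follow.
\end{proof}

\section{Example}

The effect is already large in a small market. Let one seller own three stores and the other seven, and let $\mu=1/6$ and $M\ge25c$. In units of $1/12$, the shoppers have mass 2, and one unit of searchers starts at each store. Below, $F$ and $\hat F$ are the distributions of the lowest prices of the small and the large seller. Both are given on an interval $[\ell,z)$.

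\emph{Both uniform.} Let $\frac92z\Psi(\frac29)=c$, so that $z\approx8.31c$, and let $\ell=7z/9$. Take $F=\frac92(1-\ell/p)$ and $\hat F=\frac52(1-\ell/p)$, with the large seller's remaining mass at $z$. The reserve price is $z$ at the large seller and $z+4c/9$ at the small one. Above $z$ the large seller sells nothing. The small seller earns at most $3(z+4c/9)$ there, which is less than her profit $5\ell$.

\emph{Both flexible.} Let $z'=z+4c/7$ and $\ell=z'/3$, where $z\approx7.33c$ solves $z\Psi(1-\ell/z)=2c$. Each seller discounts in one store, with $F=\hat F=\frac32(1-\ell/p)$. The remaining mass, about $0.04$, and all other stores are at the seller's reserve price. This is $z'$ for the small seller and $z$ for the large one. A store of the large seller priced in $(z,z']$ would lose more than 30\% of its searchers, which outweighs the gain in price. Above $z'$ nothing is sold.

\emph{Only the large seller uniform.} Let $\frac32z\Psi(\frac29)=c$, so that $z\approx24.92c$, and let $\ell=7z/9$. The small seller posts $z$ in two stores and uses $F=\frac92(1-\ell/p)$ in the third. The large seller uses $\hat F=\frac32(1-\ell/p)$ and has mass $2/3$ at $z$. A random store has the same price distribution in both chains, and $z$ is the reserve price at both.

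In each case the sellers are indifferent among the prices they use, and the profile is an equilibrium. Profits and prices, in multiples of $c$, are as follows.

\begin{center}
\begin{tabular}{lccc}
 & Small seller & Large seller & Average price\\ \hline
Both uniform & 2.7 & 4.8 & 7.5\\
Both flexible & 2.0 & 4.3 & 6.3\\
Only the large seller uniform & 9.0 & 14.5 & 23.5
\end{tabular}
\end{center}

Against a flexible rival, the large seller more than triples her profit by committing to one price.

\section{Discussion}

\subsection{Equilibrium Structure}

The price level is the one at which a further visit saves about $c$. Sellers therefore want discounts to be both shallow and rare.

Suppose that shoppers are few. If all sellers are uniform, discounts are shallow, because they must be given in every store. But a searcher finds them easily. If two sellers are flexible, discounts are rare, because each is confined to one store. But they cost the sellers little, and competition makes them deeper.

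With exactly one flexible seller, discounts are both shallow and rare. Her uniform rivals will cut prices by a fraction of order $\mu$ at most, so she need not cut further. Her own discount is confined to one store. Her rivals discount with probability of order $\mu+1/N$, which is enough to keep her willing to cut. A visit thus saves a fraction of order $\mu(\mu+1/N)$ of the price.

The uniform sellers gain only through the reserve price. When $c\ge M$ nobody searches, and the gain disappears.

\begin{proposition}\label{varian}
If $c\ge M$, then in every equilibrium
\[
\pi_i=M\big[(1-\mu)s_i+\delta\,(a_2-a_i)^+\big].
\]
So, given her rivals' zones, no seller gains by merging zones.
\end{proposition}

This is the usual profit formula for asymmetric models of sales \cite{BKV,Nar}, applied to the smallest zones. A proof is at the end of Appendix B.

\subsection{Empirical Tests and Policy Suggestions}

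The size that governs discounts is that of a chain's smallest price zone. A test of the link between chain size and price proposed in \cite{Kun} should therefore control for zoning. With one flexible seller, Lemma \ref{estimates} shows that all prices lie within a fraction $O(\mu)$ of the highest one. Low relative price dispersion can thus accompany the highest margins.

Since $\Lambda\ge1/\mu$, requiring all chains to price uniformly minimizes the average price up to a constant factor. Exempting a single chain can defeat such a rule. Under the assumptions of Section 3, if that chain prices store by store, the price is multiplied by a factor of order $\min\{N,1/\mu\}$.

\subsection{Future Research}

Our results have three main limits. First, the constants depend on the smallest market share, so a fringe of very small sellers is not covered. Second, zones must be observable and binding. Third, searchers visit one store per seller under every zoning. For store goods, \cite{Kun} suggests that they may try a second store of the same seller. One store's price would then carry information about the others, and we do not know whether Theorem \ref{law} extends to that game.

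\appendix

\section{Existence}

Under both search orders, we may draw a searcher's order of visits in advance, independently of prices. The next lemma holds for arbitrary reserve prices $t_U$.

\begin{lemma}\label{cut}
Fix a searcher's order of visits and the prices at her stores. Suppose that she buys from $i$ with positive probability at a price $p>0$. If $p$ is lowered to $p'<p$, she buys from $i$ for sure. This remains true after sufficiently small further changes in all prices and reserve prices. The same holds for a shopper.
\end{lemma}

\begin{proof}
Her decisions to continue before reaching $i$ are given by strict inequalities, so she still reaches $i$. Originally she stopped with best price $p$, either because $p\le t_U$ or because no seller was left. Now she stops at that stage or earlier. All rivals seen by that stage originally charged at least $p$, so $i$ is now strictly the cheapest. The claim for shoppers is immediate.
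\end{proof}

We use the following result of Reny \cite[Corollary 3.3]{Reny}. Consider a game with compact convex strategy sets and bounded payoffs that are quasiconcave in the player's own strategy. It has a pure equilibrium if the sum of payoffs is upper semicontinuous and the game is \emph{payoff secure}. Payoff security means that, at every profile and for every $\varepsilon>0$, each player has a strategy that gives her at least her current payoff minus $\varepsilon$ against all nearby strategies of the others.

Let the sellers choose mixed strategies $\xi_i$, with the weak topology. Add a player who chooses numbers $t_U\in[0,M+c]$ and lotteries $q_U$ over the next seller. Under random order the lotteries are fixed. The sellers receive their profits when searchers follow $(t,q)$. The added player receives
\[
-\sum_U\Big(|t_U-t_U(\xi)|+\sum_{j\in U}q_U(j)\,z_j(\xi)\Big),
\]
where $t_U(\xi)$ is given by Lemma \ref{search}. This payoff is continuous, and concave in $(t,q)$. An equilibrium of this game is an equilibrium of the market.

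\emph{The sum of payoffs.} Total profit is the expected price paid. After a small change in prices and reserve prices, a searcher with a given order stops no earlier than before. So the price she pays is upper semicontinuous. The price a shopper pays is continuous, and the probability of each order is continuous in $q$. Integration preserves upper semicontinuity.

\emph{Payoff security.} Let $u_i$ be seller $i$'s profit as a function of all prices and $(t,q)$, and let $\underline u_i\le u_i$ be its lower semicontinuous envelope. By Lemma \ref{cut}, after $i$'s prices are multiplied by $1-\eta$, the value of $\underline u_i$ is at least $1-\eta$ times the original value of $u_i$. The expectation of $\underline u_i$ is lower semicontinuous in $(\xi,t,q)$. So scaling her prices by $1-\eta$, with $\eta$ small, secures her payoff up to $\varepsilon$.

This proves the existence claim of Theorem \ref{law}. \qed

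\section{The Price Level}

Fix an equilibrium. Let $A_i=(1-\mu)s_i\ge\sigma/2$ be the mass of searchers who start at $i$, and let $V_i\in[A_i,1]$ be the mass who visit $i$. Neither depends on the prices that $i$ actually posts.

Let $D_i(p)$ be the mass of searchers who buy from $i$ if all her stores post $p$, and put $H_i(p)=pD_i(p)$. Then $D_i\le V_i$, and
\begin{equation}\label{flat}
D_i(p)=V_i\qquad\text{for }p\le\rho .
\end{equation}
Indeed, by \eqref{res} a visitor has seen only prices above $z$, and she stops at $p$. In particular $\pi_i\ge A_i\rho>0$.

Let $\alpha_i(d)$ be the probability that a shopper buys from $i$ when $i$'s lowest price is $d$. It is nonincreasing. If zone $k$ holds a fraction $w_k$ of $i$'s stores, the price vector $(p_k)$ earns
\begin{equation}\label{profit}
\sum_kw_kH_i(p_k)+\mu\,d\,\alpha_i(d),\qquad d=\min_kp_k .
\end{equation}
Call a vector \emph{optimal} if it earns $\pi_i$. Seller $i$ plays optimal vectors with probability one. An optimal vector makes \emph{no sales in ties} at a positive price. Otherwise, by Lemma \ref{cut}, scaling it down slightly would raise profit.

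\subsection{The Highest Price}

The first step shows that every seller's mean price is within $O(c)$ of the highest price. Put $B=9/\sigma^3$ and $h=2c/\sigma^2$. Write $t_{-i}$ for the reserve price after a first visit to $i$.

\begin{lemma}\label{top}
There is a seller $i$ such that:
\begin{enumerate}
\item[(a)] $T\le t_{-i}$, and $H_i(y)\le A_iT+\mu(T-y)$ for all $y\in[0,T)$;
\item[(b)] if $t_U<T-h$ for all $U$ that contain $i$, then $T\le Bc$.
\end{enumerate}
Moreover, $g_j(T)\le Bc$ for every seller $j$.
\end{lemma}

\begin{proof}
Take an optimal vector of any seller $i$, with lowest price $d$ and highest price $x$. Then $H_i(y)\le H_i(x)$ for $y\in[d,x]$. This is trivial if $x=d$. If $x>d$, a zone priced at $x$ can be moved to $y$ without changing $d$. It follows that
\[
\pi_i\le H_i(x)+\mu d\alpha_i(d).
\]
For $y<d$, posting $y$ everywhere earns at least $H_i(y)+\mu y\alpha_i(d)$. Hence
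\begin{equation}\label{Hineq}
H_i(y)\le H_i(x)+\mu(x-y)\qquad\text{for all }y\le x .
\end{equation}
A searcher who starts at price $d$ is at least as likely to buy from $i$ as a shopper is. So $A_id\alpha_i(d)\le H_i(d)\le H_i(x)$, and therefore
\begin{equation}\label{Hpos}
H_i(x)\ge\pi_i/(1+\mu/A_i)>0 .
\end{equation}

We now choose $i$. If some seller posts $T$ with positive probability, take such a seller and an optimal vector with $x=T$. Otherwise take a seller with a sequence of optimal vectors for which $x\uparrow T$.

A searcher who has seen a rival buys at $x$ only if that rival charges at least $x$. In the first case these sales are ties, so they have mass zero. In the second case their mass tends to zero. All other sales at $x$ are to searchers who start at $i$ and stop at once. By \eqref{Hpos} we must have $T\le t_{-i}$, and then $H_i(x)\to A_iT$. Now \eqref{Hineq} gives (a). By \eqref{res}, also $g_j(T)\le c/\sigma$ for all $j\ne i$.

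For (b), put $y=T-h$, which is positive under the hypothesis. By Markov's inequality, $P(p_j\le y)\le g_j(T)/h\le\sigma/2$ for $j\ne i$. So with probability at least $1/2$, all of a searcher's prices at the rivals of $i$ exceed $y$. In this event she continues until she reaches $i$, and she buys from $i$ if the price there is $y$. The searchers who start at a rival have mass at least $\sigma/2$, and those who start at $i$ accept $y$. Thus $D_i(y)\ge A_i+\sigma/4$. By (a), $y\sigma/4\le(A_i+\mu)h\le h$. Hence $T\le h(1+4/\sigma)\le Bc$.

It remains to bound $g_i(T)$. If $T\le h$ or $g_i(T-h)\le c/\sigma$, then $g_i(T)\le h+c/\sigma\le Bc$. Otherwise \eqref{res} implies the hypothesis of (b), and $g_i(T)\le T\le Bc$.
\end{proof}

\subsection{One Discount Zone per Seller}

Let $F_i$ be the distribution function of seller $i$'s lowest price. Let $\ell_i$ and $m_i$ be the smallest and largest points of its support, and put $\ell=\min_i\ell_i$. Say that $i$ \emph{uses} $d$ if $d$ is the lowest price of an optimal vector. Used prices are dense in the support of $F_i$. Define
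\[
H_i^*=\sup_pH_i(p),\quad e_i=\beta_iV_i,\quad v_i=\pi_i-(1-\beta_i)H_i^*,\quad \varphi_i(d)=d\,(e_i+\mu\alpha_i(d)).
\]
Note that $b_i/2\le a_i\le e_i\le\beta_i\le b_i/\sigma$.

\begin{lemma}\label{reduce}
If $d\le\rho$, then $\varphi_i(d)\le v_i$. In particular $v_i\ge\rho e_i>0$. If $i$ uses $d$, then $\varphi_i(d)\ge v_i$, and so $d>0$. Finally, $G_i=\beta_iF_i$ on $[0,\rho)$.
\end{lemma}

\begin{proof}
By \eqref{flat}, $H_i^*$ is the supremum of $H_i$ over $[\rho,M]$, and $H_i<H_i^*$ below $\rho$. For the first claim, post $d$ in a smallest zone, and in all other zones post a price in $[\rho,M]$ that nearly attains $H_i^*$.

For the second, take an optimal vector whose lowest price $d$ is posted in a zone of weight $w\ge\beta_i$. By \eqref{profit},
\[
\pi_i\le wH_i(d)+(1-w)H_i^*+\mu d\alpha_i(d)\le\varphi_i(d)+(1-\beta_i)H_i^* .
\]
If $d<\rho$, the first claim forces equality throughout. Then $w=\beta_i$, and no other zone is priced below $\rho$. This gives the last claim.
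\end{proof}

Call seller $i$ \emph{passive} if $v_i\le e_iT$.

\begin{lemma}\label{structure}
\begin{enumerate}
\item[(a)] At most one seller is not passive.
\item[(b)] $m_i\ge\rho$ for all $i$, and $\ell<\rho\le T$.
\item[(c)] No $F_i$ has an atom below $\rho$. Hence $\varphi_i=v_i$ on the part of the support of $F_i$ below $\rho$.
\item[(d)] Every nonempty open interval in $(\ell,\rho)$ has positive mass under at least two of the $F_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take two sellers $i,k$. If both have an atom at a common top point $m_i=m_k$, then $\alpha_i(m_i)=0$, since there are no sales in ties. Otherwise we can name them so that $m_i\ge m_k$ and $F_k$ has no atom at $m_i$. Then $\alpha_i(d)\to0$ as $d\to m_i$. In both cases Lemma \ref{reduce} gives $v_i\le e_im_i\le e_iT$.

(b) Suppose that $m_k<\rho$. If a rival $j$ used $d\in[m_k,\rho)$, she could sell to shoppers only in ties. So $\alpha_j(d)=0$ and $\varphi_j(d)<\rho e_j\le v_j$, which is impossible. The rivals therefore have no mass on $[m_k,\rho)$. Thus $\alpha_k$ is constant there and continuous at $m_k$. This gives $v_k\le\varphi_k(m_k)<\varphi_k(d)$ for $d\in(m_k,\rho)$, a contradiction. Hence $\rho\le m_k\le T$.

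If $\rho=z$, then $\ell<\rho$ because $g_j(z)=c>0$ for some $j$. If $\rho=M$, then $\ell<\rho$ because otherwise all sellers would tie at $M$.

(c) Suppose that $F_k$ has an atom at $d<\rho$. By (b), every seller's lowest price exceeds $d$ with positive probability. So for each rival $j$ we have $\varphi_j(d)<\varphi_j(d-)\le v_j$. Since $\alpha_j$ is nonincreasing, no rival uses a price in some interval $[d,d+\eta)\subset[0,\rho)$. Then $\varphi_k$ is strictly increasing on this interval, and $k$ cannot use $d$. The second claim follows from Lemma \ref{reduce} by continuity.

(d) Suppose that no seller other than $k$ has mass on $(x,y)\subset(\ell,\rho)$. Then $\varphi_k$ is strictly increasing there, so $k$ has no mass there either. Let $x_0\le x$ be the largest point of $[\ell,x]$ in the support of some $F_j$. Then $\varphi_j(x_0)=v_j$, and $\varphi_j$ is strictly increasing on $[x_0,y)$. This contradicts Lemma \ref{reduce}.
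\end{proof}

\subsection{Depth and Frequency of Discounts}

Put $\bar e=\max\{e_1,e_2\}\asymp b_2$. Let $f$ be the probability that some seller other than seller 1 posts a price below $\rho$.

\begin{lemma}\label{estimates}
\begin{enumerate}
\item[(a)] $T\mu/(\mu+\bar e)\le T-\ell\le B(\rho-\ell)$, and $\rho-\ell\le\delta\rho$. Consequently $T\le B\rho$ and $\rho-\ell\asymp T-\ell\asymp\delta\rho$.
\item[(b)] $b_2f\lesssim\omega$.
\item[(c)] If $\ell_j<\rho$, then $e_j(\rho-\ell_j)\le v_j-e_j\ell_j\le\bar e\,(T-\ell_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $i\in\{1,2\}$ be passive. Since $\alpha_j(\ell)=1$, every seller has $v_j\ge\ell(e_j+\mu)$.

(a) The inequality $\ell(e_i+\mu)\le e_iT$ gives the first bound. If $\rho=M$, then $T=\rho$ and the second bound is trivial. Otherwise $g_j(\rho)=c$ for some $j$. As $g_j$ is convex and $g_j(\ell)=0$, Lemma \ref{top} gives
\[
c\le\frac{\rho-\ell}{T-\ell}\,g_j(T)\le\frac{\rho-\ell}{T-\ell}\,Bc .
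\]
By Lemma \ref{structure}(d), at least two sellers have $\ell_j=\ell$. One of them has $j\ge2$, and so $e_j\ge a_2$. For her, $\rho e_j\le v_j=\ell(e_j+\mu)$, which gives $\rho-\ell\le\delta\rho$. The consequences follow because $\mu/(\mu+\bar e)\asymp\delta$.

(b) Take prices used by seller 1 that tend to $m_1\ge\rho$. Along them $\limsup\alpha_1\le1-f$. Hence
\[
\ell(e_1+\mu)\le v_1\le T(e_1+\mu-\mu f).
\]
By (a), $f\le(1-\ell/T)(e_1+\mu)/\mu\lesssim(\mu+b_1)/(\mu+b_2)$.

(c) The first inequality is $v_j\ge\rho e_j$. Since $F_j(\ell_j)=0$, we have $\alpha_j(\ell_j)=\prod_k(1-F_k(\ell_j))\le\alpha_i(\ell_j)$. Therefore
\[
v_j-e_j\ell_j=\mu\ell_j\alpha_j(\ell_j)\le\mu\ell_j\alpha_i(\ell_j)\le v_i-e_i\ell_j\le e_i(T-\ell_j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the bounds in Theorem \ref{law}]
We have $\sigma\rho/2\le\pi_i\le T\le B\rho$. It remains to show that $\rho\asymp\min\{M,c/(\delta\omega)\}$.

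\emph{Lower bound.} If $\rho=M$ there is nothing to prove. Otherwise, for some $j$,
\[
c=g_j(\rho)\le\beta_j(\rho-\ell_j)F_j(\rho-).
\]
If $j=1$, the right side is $\lesssim b_1\delta\rho\le\omega\delta\rho$, because $b_1\le\omega$. If $j\ge2$, then $F_j(\rho-)\le f$, and parts (a) and (c) of Lemma \ref{estimates} give $\beta_j(\rho-\ell_j)\lesssim b_2\delta\rho$. By part (b), again $c\lesssim\omega\delta\rho$.

\emph{Upper bound.} Let $d_1<d_2$ divide $[\ell,\rho]$ into three equal parts. Let $f'$ be the probability that some seller other than seller 1 posts a price of at most $d_2$.

If $F_1(d_1)>0$, seller 1 uses a price of at most $d_1$. Then
\[
d_2(e_1+\mu-\mu f')=\varphi_1(d_2)\le v_1\le d_1(e_1+\mu).
\]
If $F_1(d_1)=0$, take a seller $k$ with $\ell_k=\ell$. Then $\alpha_k(d_1)\ge1-f'$, and
\[
d_1(e_k+\mu-\mu f')\le v_k=\ell(e_k+\mu).
\]
In both cases
\[
f'\ge\frac{\rho-\ell}{3\rho}\cdot\frac{\mu+a_1}{\mu}\gtrsim\frac{\mu+b_1}{\mu+b_2}.
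\]
Since $\rho\le z$, we have $g_j(\rho)\le c$ for all $j$. Also $\beta_j\ge b_2$ for $j\ge2$. Hence
\[
Kc\ge\sum_{j\ge2}g_j(\rho)\ge b_2(\rho-d_2)\sum_{j\ge2}F_j(d_2)\ge b_2(\rho-d_2)f'\gtrsim\omega\delta\rho .
\]
Together with $\rho\le M$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{varian}]
Here $z\ge M$, so $\rho=T=M$, $e_j=a_j$ and $H_j^*=A_jM$. Lemma \ref{estimates}(a) gives $\ell=(1-\delta)M$. Thus
\[
v_j\ge\max\{a_jM,\ \ell(a_j+\mu)\}=M\big[a_j+\delta(a_2-a_j)^+\big].
\]
If $\ell_j<M$, Lemma \ref{estimates}(c) gives $v_j\le a_jM+(a_2-a_j)(M-\ell_j)$, and the reverse inequality follows. If $\ell_j=M$, then $j$ sells to no shoppers and $v_j\le a_jM$. Adding $(1-\beta_j)A_jM$ gives the formula. Its second term is positive only if $a_j$ is below that of every rival, and it is then decreasing in $a_j$.
\end{proof}

\section{The Exact Price Level}

\begin{lemma}\label{band}
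Assume chosen order or $K=2$, and let $z\le M$. Then $0\le T-z\le Bc$, and $0\le V_j-A_j\le Bc/z$ for all $j$. Consequently $\pi_j=s_jz\,(1+O(\mu+c/z))$.
\end{lemma}

\begin{proof}
We have $z=\rho\le T$. If $z=T$, nobody searches twice and $V_j=A_j$. Otherwise let $i$ be the seller of Lemma \ref{top}. Since $T\le t_{-i}=\min_{j\ne i}z_j$, we have $z=z_i$, and $t_U=z$ whenever $i\in U$. By Lemma \ref{top}(b), either $T-z\le h$ or $T\le Bc$. In both cases $T-z\le Bc$.

A searcher who continues goes to $i$ and stops there. So $V_j=A_j$ for $j\ne i$. Lemma \ref{top}(a) with $y=z$ gives $zV_i\le A_iT+\mu(T-z)$, and hence $V_i-A_i\le(T-z)/z$. The last claim follows from $A_jz\le\pi_j\le T(V_j+\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
By Theorem \ref{law}, eventually $\rho=z<M$ and $c/z\asymp\delta\omega=o(\delta)$. Lemma \ref{band} gives $T-z=o(\delta z)$ and $e_j\sim a_j$ for all $j$. Lemma \ref{estimates}(a) then gives $1-\ell/z\sim\delta$.

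Take $j\ge3$ with $\ell_j<z$. By Lemma \ref{estimates}(c),
\[
(e_j-\bar e)(z-\ell_j)\le\bar e\,(T-z).
\]
Since $\liminf b_3/b_2>1$, this gives $z-\ell_j=O(cb_2/b_j)$. Therefore
\[
g_j(z)\le\beta_j(z-\ell_j)f=O(c\omega)=o(c).
\]
Put $y=\min\{z,\ell_3,\dots,\ell_K\}$. Then $z-y=O(c)$, so $y\sim z$ and $1-\ell/y\sim\delta$.

Only sellers 1 and 2 have mass below $y$. By Lemma \ref{structure}, both supports contain $[\ell,y)$, and $\varphi_1$ and $\varphi_2$ are constant there. Solving for the distributions gives, on this interval,
\[
F_1(p)=\frac{\mu+e_2}{\mu}\Big(1-\frac\ell p\Big),\qquad
F_2(p)=\frac{\mu+e_1}{\mu}\Big(1-\frac\ell p\Big).
\]
The function $\Psi(x)/x^2$ extends to a positive continuous function on $[0,1]$. Hence
\[
\int_\ell^y(1-\ell/p)\,dp=y\,\Psi(1-\ell/y)\sim z\,\Psi(\delta).
\]
On $[y,z)$ we have $G_1\le\beta_1=O(\omega)$ and $G_2\le\beta_2f=O(\omega)$. So this interval contributes $o(c)$ to $g_1(z)$ and $g_2(z)$. Since $c=\max_jg_j(z)$, we conclude that
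\[
c\sim\frac{z\,\Psi(\delta)}{\mu}\max\{\beta_1(\mu+a_2),\ \beta_2(\mu+a_1)\},
\]
which is \eqref{Pstar}.
\end{proof}

\end{document}
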